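\documentclass[a4paper,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\avggame}{avg-flowNCG\xspace}
\newcommand{\mingame}{min-flowNCG\xspace}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\out}{\operatorname{out}}

\title{A Short Proof of the Price of Anarchy Bounds for\\ Flow-Based Network Creation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Flow-Based Network Creation Games of Echzell, Friedrich, Lenzner and Melnichenko, each of $n$ agents buys up to $k$ units of link capacity, where $1\le k<n$, to maximize its minimum or its average flow value to the others. Their main result is that the Price of Anarchy equals $2k/(k+1)$ in the first game, while in the second game it is less than $2$, at least $2k/(k+1)$ and, for $k\ge2$, at least $2(n-1)/(n+k-2)$.

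We give a short and self-contained proof of all these bounds. One edge swap, found in a minimal set that is left by fewer than $k$ units of capacity, yields both upper bounds. One degree count verifies the equilibria for all lower bounds. For even $k$, the same count shows that the Price of Anarchy of the second game is at least $2-2/n$.
\end{abstract}

\section{Introduction}
When the links of a communication network are bought by independent operators, nobody is responsible for the quality of the whole. Network Creation Games (NCGs)~\cite{FLMPS03} were introduced to measure the resulting loss. In most of these games the agents want short distances. Echzell, Friedrich, Lenzner and Melnichenko~\cite{EFLM20} proposed two games in which they want bandwidth, and found that selfishness then costs less than a factor of two.

Their analysis first derives properties of equilibria and then treats the two games separately. The lower bounds rest on three families of networks whose stability proofs are omitted. In this paper we show that both games can be handled by the same two elementary arguments, and that these are short enough to be given in full.

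\subsection{Model and Notation}
We use the model of~\cite{EFLM20}. There is a set $V$ of $n$ agents, also called nodes, and an integer budget $k$. Throughout, $1\le k<n$. Each agent buys edges to other agents, with integer capacities that sum to at most $k$.

We record an edge of capacity $c$ bought by $x$ towards $v$ as $c$ parallel \emph{arcs} $(x,v)$, and \emph{each unspent unit of $x$'s budget as a loop} $(x,x)$. A strategy profile, or \emph{network}, is then a directed multigraph $G$ in which every node owns exactly $k$ outgoing arcs. An agent changes its strategy by redirecting any number of its arcs.

A \emph{cut} is a partition of $V$ into two nonempty sides. It \emph{contains} the arcs between the sides, in either direction, and its \emph{size} is their number. No cut contains a loop. The \emph{degree} $\deg_G(x)$ is the size of the cut with side $\{x\}$. The \emph{flow value} $\lambda_G(x,z)$ of distinct nodes $x,z$ is the least size of a cut separating them, so
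\begin{equation}\label{eq:deg}
\lambda_G(x,z)\le\min\{\deg_G(x),\deg_G(z)\}.
\end{equation}
Let $\lambda(G)$ be the minimum and $\bar\lambda(G)$ the average of the flow values of all pairs. A \emph{min-cut} is a cut of size $\lambda(G)$.

In the \emph{\avggame}, agent $x$ maximizes $\frac1{n-1}\sum_{z\ne x}\lambda_G(x,z)$, and the social utility is $\bar\lambda(G)$. In the \emph{\mingame}, agent $x$ lexicographically maximizes
\[
\bigl(\lambda(G),\ |\{z\ne x:\lambda_G(x,z)>\lambda(G)\}|\bigr),
\]
and the social utility is $\lambda(G)$. A network is a \emph{pure Nash equilibrium (NE)} if no agent can strictly improve by changing its strategy. For given $n$ and $k$, the \emph{Price of Anarchy (PoA)} is the largest social utility of a network divided by the smallest social utility of a NE.

Two nodes are in the same \emph{class} of $G$ if no min-cut separates them. There are at least two classes. Flow values exceed $\lambda(G)$ within a class and equal $\lambda(G)$ between classes. In particular, an agent in class $X$ has utility $(\lambda(G),|X|-1)$ in the \mingame.

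\subsection{Related Work}
The NCG is due to Fabrikant et al.~\cite{FLMPS03}, and distance-based versions with budgets were studied in~\cite{LPRST08,E15}. For the flow-based games we know of no analysis of the PoA other than~\cite{EFLM20}.

We assume no result of~\cite{EFLM20}, but we take several ideas from it. These are the computation of the optimum, the idea of moving one unit of capacity out of a highly connected subgraph, and the comparison of two class sizes in the \avggame. Our equilibria are mild generalizations of the two networks given there for the \avggame. Degree bounds are also used there, to show that the directed cycle is stable.

That a minimal dense set of nodes induces a highly edge-connected subgraph is classical, see Mader~\cite{M71}. Theorem~\ref{thm:trap}(a) is this fact expressed by outgoing arcs. Our loops play a role similar to that of the free pebbles in pebble games for sparse graphs~\cite{LS08}. Graphs with equality in~\eqref{eq:deg} for all pairs, such as our equilibria, are known as maximally local-edge-connected~\cite{HV04}.

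\subsection{Our Contribution}
We give a complete proof of the following theorem.

\begin{theorem}\label{thm:main}
Let $1\le k<n$.
\begin{enumerate}
\item[(a)] In the \mingame, $\PoA=\frac{2k}{k+1}$.
\item[(b)] In the \avggame, $\frac{2k}{k+1}\le\PoA<2$. Moreover, $\PoA\ge\frac{2(n-1)}{n+m-2}$ for every divisor $m\ge2$ of $k$.
\end{enumerate}
\end{theorem}

For $m=k$ the last bound equals $2k/\bigl(k+\frac{k(k-1)}{n-1}\bigr)$. Thus Theorem~\ref{thm:main} contains the main result of Echzell et al.~\cite[Theorems~9, 13 and~14]{EFLM20}.\footnote{This bound needs $k\ge2$ in~\cite{EFLM20} as well. The condition appears in their Theorem~10 but is not repeated in their Theorem~14. For $k=1$ the bound would contradict $\PoA<2$.} For even $k$, the choice $m=2$ gives $\PoA\ge2-2/n$.

The proof is simpler in three ways. First, a one-line identity finds the arc to be moved in any network, stable or not, so we never have to show that equilibria exhaust the budgets. Second, the move is analyzed once for both games, by a single observation about small cuts. Third, stability follows from two degree sums that an agent cannot increase. No individual deviations have to be examined, and the \mingame needs no construction of its own. Table~\ref{tab:overview} compares the two proofs.

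\begin{table*}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step} & \textbf{Echzell et al.~\cite{EFLM20}} & \textbf{This paper}\\
\midrule
Budgets are exhausted & one argument per game (Thm.~3) & not needed\\
Highly connected subgraph & repeated deletion of cuts (Thms.~5, 12) & one identity (Thm.~\ref{thm:trap})\\
Improving move & three cases (Thm.~8) and a sketch (Thm.~12) & one swap (Thm.~\ref{thm:merge})\\
Equilibria of low utility & three families (Thms.~7, 10, 11) & two families (Thms.~\ref{thm:flower}, \ref{thm:ring})\\
Their stability & three omitted proofs & one degree count (Thm.~\ref{thm:test})\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}
\label{tab:overview}
\end{table*}

\section{Social Optimum}
For completeness we include the argument of~\cite{EFLM20}.

\begin{theorem}\label{thm:opt}
The largest social utility is $2k$ in both games.
\end{theorem}
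\begin{proof}
There are $nk$ arcs, so the average degree is at most $2k$, and~\eqref{eq:deg} gives $\lambda(G)\le\bar\lambda(G)\le2k$. A directed cycle through all nodes, with every arc taken $k$ times, attains this bound, since every cut contains at least $2k$ of its arcs.
\end{proof}

\section{Structural Properties}
This section provides our two tools: a move that is available whenever $\lambda(G)\le k$, and a sufficient condition for stability.

For $C\subseteq V$, let $\out(C)$ be the number of arcs directed from $C$ to $V\setminus C$. We call a nonempty set $C$ a \emph{trap} if $\out(C)<k$. The set $V$ is a trap, and every trap contains an inclusion-minimal one. An arc is \emph{inside} $C$ if both of its ends are in $C$.

\begin{theorem}\label{thm:trap}
Let $C$ be a minimal trap in any network.
\begin{enumerate}
\item[(a)] Every cut that splits $C$ contains at least $k+1$ arcs inside $C$.
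\item[(b)] For every $v\in C$ there is an arc $(x,v)$ inside $C$, possibly a loop.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $C$ is split into nonempty parts $A$ and $B$, then neither is a trap. So the number of arcs between them is
\[
\out(A)+\out(B)-\out(C)\ge k+k-(k-1).
\]
(b) If $C=\{v\}$, then $v$ owns a loop, since $\out(C)<k$. Otherwise, by~(a), at least $k+1$ arcs join $v$ to $C\setminus\{v\}$, and $v$ owns at most $k$ of them.
\end{proof}

If $\lambda(G)\le k$, then by~(a) \emph{every minimal trap lies within one class}. We now show that such a class can be merged with any other class by a single swap.

\begin{theorem}\label{thm:merge}
Let $G$ be a network with $\lambda:=\lambda(G)\le k$. Let $X$ be a class containing a minimal trap, and let $Y$ be another class. Then some agent $x\in X$ can redirect one arc so that the new network $G'$ satisfies $\lambda(G')\ge\lambda$ and
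\[
\lambda_{G'}(x,z)>\lambda\quad\text{for all }z\in(X\cup Y)\setminus\{x\}.
\]
\end{theorem}
\begin{proof}
Fix a minimal trap $C\subseteq X$ and a node $w\in Y$. If $\lambda>0$, let $P$ be a shortest path from $w$ to $C$, ignoring directions, and let $v$ be its end in $C$. If $\lambda=0$, let $v\in C$ be arbitrary. Take an arc $(x,v)$ inside $C$, which exists by Theorem~\ref{thm:trap}(b), and replace it by $(x,w)$.

In $G'$, every cut separating $x$ from $v$ has size greater than $\lambda$. Indeed, by Theorem~\ref{thm:trap}(a) it still contains at least $k$ arcs inside $C$, which suffices if $\lambda=0$. If $\lambda>0$, the new arc and $P$ form a path from $x$ to $v$ with no arc inside $C$, so the size is at least $k+1$.

Now consider any cut of size at most $\lambda$ in $G'$. It does not separate $x$ from $v$, so it has lost no arc. Since its size in $G$ is at least $\lambda$, it has size exactly $\lambda$ in both networks and does not contain the new arc. Hence it keeps $x$ and $w$ together and, as a min-cut of $G$, splits neither $X$ nor $Y$. So $X\cup Y$ lies on one side. This proves both claims.
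\end{proof}

The choice of $v$, which is left arbitrary in the proof of~\cite[Theorem~8]{EFLM20}, matters. For $k=1$ and the three arcs $(x,v)$, $(v,x)$, $(w,x)$, replacing $(x,v)$ by $(x,w)$ merely exchanges the roles of $v$ and $w$.

Our second tool certifies equilibria.

\begin{theorem}\label{thm:test}
Let $G$ be a network without loops in which every agent $x$ satisfies
\begin{enumerate}
\item[(i)] $\lambda_G(x,z)=\deg_G(x)$ for all $z\ne x$, or
\item[(ii)] $\lambda_G(x,z)=\deg_G(z)$ for all $z\ne x$.
\end{enumerate}
Then $G$ is a NE in the \avggame. If, in addition, all flow values are equal, then $G$ is also a NE in the \mingame.
\end{theorem}
\begin{proof}
Wherever it points, a non-loop arc owned by $x$ contributes exactly $1$ to $\deg(x)$ and exactly $1$ to $\sum_{z\ne x}\deg(z)$. So no strategy change of $x$ increases either quantity. By~\eqref{eq:deg}, the resulting network $G'$ satisfies
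\[
\sum_{z\ne x}\lambda_{G'}(x,z)\le\min\Bigl\{(n-1)\deg_G(x),\sum_{z\ne x}\deg_G(z)\Bigr\}.
\]
By (i) or (ii), agent $x$ already attains this bound in $G$.

If all flow values are equal, then $x$ has utility $(\lambda(G),0)$ in the \mingame. An improving move would keep all flow values of $x$ at least $\lambda(G)$ and make one of them larger. This would increase their sum, which we have just excluded.
\end{proof}

\section{Price of Anarchy}
We now prove Theorem~\ref{thm:main}. For each game we first exhibit an equilibrium of low social utility and then bound the social utility of all equilibria.

\subsection{PoA of the Min-FlowNCG}
The following network is a flower with $k$ petals. The star-like network of~\cite[Theorem~11]{EFLM20} is the special case in which $k-1$ petals have length two.

\begin{theorem}\label{thm:flower}
There is a network with all flow values equal to $k+1$ that is a NE in both games.
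\end{theorem}
\begin{proof}
Choose a center $c$ and partition the other $n-1\ge k$ nodes into $k$ nonempty groups. For each group, form a directed cycle through $c$ and the nodes of the group, where length two is allowed. Every node $z\ne c$ buys $k-1$ further arcs to $c$. Then every agent owns $k$ arcs, and every $z\ne c$ has degree $k+1$.

Any cut separates some node $z$ from $c$, so it contains two arcs of the cycle through $z$ and the $k-1$ further arcs of $z$. Together with~\eqref{eq:deg}, this shows that all flow values equal $k+1$. Theorem~\ref{thm:test} applies, with (ii) for $c$ and (i) for all other agents.
\end{proof}

\begin{theorem}\label{thm:min}
Every NE $G$ in the \mingame satisfies $\lambda(G)\ge k+1$.
\end{theorem}
\begin{proof}
If $\lambda(G)\le k$, apply Theorem~\ref{thm:merge} to a class $X$ containing a minimal trap and any other class $Y$. Either $\lambda(G')>\lambda(G)$, or $\lambda(G')=\lambda(G)$ and the class of $x$ grows from $X$ to a superset of $X\cup Y$. In both cases $x$ improves.
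\end{proof}

So the worst NE has social utility exactly $k+1$. With Theorem~\ref{thm:opt}, this proves Theorem~\ref{thm:main}(a).

\subsection{PoA of the Avg-FlowNCG}
For $m=k$, the next network is that of~\cite[Theorem~10]{EFLM20}.

\begin{theorem}\label{thm:ring}
For every divisor $m\ge2$ of $k$, the \avggame has a NE $G$ with $\bar\lambda(G)=k+\frac{k(m-1)}{n-1}$.
\end{theorem}
\begin{proof}
Place $m$ \emph{hubs} on a directed cycle with every arc taken $k$ times. Each of the $n-m$ \emph{outer} nodes buys $k/m$ arcs to every hub. Outer nodes have degree $k$, and hubs have degree
\[
D=2k+(n-m)\tfrac km=k+\tfrac{nk}{m}.
\]
A cut separating two hubs contains at least $2k$ cycle arcs and at least $k/m$ arcs of every outer node, so its size is at least $D$. Any other cut separates some outer node from all hubs, so its size is at least $k$. By~\eqref{eq:deg}, the flow value is $D$ for two hubs and $k$ for every other pair. Theorem~\ref{thm:test} applies, with (i) for the outer nodes and (ii) for the hubs. Finally,
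\[
\bar\lambda(G)=k+\frac{m(m-1)}{n(n-1)}\cdot\frac{nk}{m}=k+\frac{k(m-1)}{n-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:avg}
Every NE $G$ in the \avggame satisfies $\lambda(G)\ge k$ and $\bar\lambda(G)>k$.
\end{theorem}
\begin{proof}
Otherwise $\lambda(G)<k$ or all flow values equal $k$. In the first case both sides of a min-cut are traps, so two different classes contain minimal traps. In the second case all classes are singletons, and one of them contains a minimal trap. Either way, Theorem~\ref{thm:merge} applies to two classes $X$ and $Y$ with $|X|\le|Y|$.

Consider the flow values of the moving agent $x$. Those to nodes outside $X$ were equal to $\lambda(G)$, so none of them drops, and those to $Y$ rise by at least $1$. Those to $X\setminus\{x\}$ drop by at most $1$, as only one arc is moved. Their sum therefore grows by at least $|Y|-(|X|-1)>0$, and $G$ is not a NE.
\end{proof}

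By Theorems~\ref{thm:flower}, \ref{thm:ring} and~\ref{thm:avg}, the social utility of the worst NE is greater than $k$, at most $k+1$, and at most $k\cdot\frac{n+m-2}{n-1}$ for every divisor $m\ge2$ of $k$. With Theorem~\ref{thm:opt}, this proves Theorem~\ref{thm:main}(b).

\section{Conclusion}
The PoA bounds for both flow-based games come down to two facts. If some cut has size at most $k$, then an agent in a minimal trap can merge its class with any other class. And an agent who spends its whole budget cannot improve once its flow values all match its own degree, or all match the degrees of the others.

We have not determined the exact PoA of the \avggame. For even $k$ it lies in the interval $[2-2/n,\,2)$, and it would be interesting to close this gap.

\end{document}
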